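# ON THE EXACT IDENTIFICATION OF ACTIVE CONSTRAINTS NEAR NONISOLATED SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of active constraints near a Karush-Kuhn-Tucker (KKT) point whose primal part need not be isolated. There the threshold test of Facchinei, Fischer and Kanzow can return an index set which is the active set of no stationary point. We replace the threshold by a ladder of thresholds and cut the constraint values at the first gap. This gives exactly the active set of a nearby KKT point, and their theorem is the case of a constant ladder. We construct ladders for analytic problems, for problems definable in $\mathbb R_{\rm an,exp}$, and under a Hölderian error bound for the pieces of the KKT set. No constraint qualification, second order condition or strict complementarity is needed. For analytic problems, linear programming also yields the active and the strongly active constraints of a nearby stationary point from a primal point alone. Our bounds on the distance to the identified KKT point are optimal among rules of any fixed order in the analytic case, and among first order rules in the Hölderian case. For general $C^\infty$ problems no local rule succeeds, even under a Lipschitzian error bound.

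**Key words.** Constrained optimization, identification of active constraints, nonisolated solutions, degeneracy, error bounds, lower bounds.

**AMS subject classifications.** 90C30, 65K05, 90C31, 90C33.

## 1. Introduction.

This paper is concerned with the active constraints of the nonlinear program
$$\min\ f(x)\quad\text{s.t.}\quad g(x)\ge 0,\tag{$\mathcal P$}$$
with continuously differentiable data $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$. Our question is the following. Given a pair $(x,\lambda)$ close to a KKT point, can one name, from the data at $x$, the precise active set of some KKT point close to $(x,\lambda)$?

Near an isolated stationary point there is only one candidate for this set. Facchinei, Fischer and Kanzow [5, Theorem 2.2] showed that it equals $\{i\mid g_i(x)\le\rho(x,\lambda)\}$, provided that $\rho$ tends to zero more slowly than the distance to the KKT set. In [5, Section 5] they asked whether isolation can be relaxed. The difficulty is that the active set may vary along the solution set, so that the constraints can no longer be classified independently of each other.

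We give a technique which does not need isolation. Its main properties are these.

(i) Given an *identification ladder*, it returns the exact active set of a nearby KKT point. This result contains [5, Theorem 2.2].

(ii) One explicit ladder, built from the KKT residual $r$, serves all analytic problems. Others serve definable problems and problems with a Hölderian error bound for the pieces of the KKT set, which include all quadratic programs.

(iii) With these ladders it uses only function values, first derivatives and a sorting of $m$ numbers. It does not depend on the algorithm which produced $(x,\lambda)$.

(iv) For analytic problems, a variant based on linear programs needs no multiplier estimate and also finds the strongly active constraints, without any constraint qualification.

(v) Its accuracy is optimal. For analytic problems, a rule using derivatives of fixed order can guarantee the distance $\omega(r)$ to the identified point if and only if $\omega$ decays more slowly than every power. Under the Hölderian bound with exponent $\gamma$, a first order rule can do so if and only if $\omega(t)/t^{\gamma^{m+1}}\to\infty$.

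We also prove that no local rule works for all $C^\infty$ problems with a Lipschitzian error bound for the KKT set. Thus the hypothesis of [5] cannot simply be carried over to nonisolated solutions.

The closest earlier work is of two kinds. The first keeps regularity assumptions. Wright [15] separates strongly from weakly active constraints by linear programs. He assumes the Mangasarian-Fromovitz constraint qualification and a second order condition, which together imply isolation. Oberlin and Wright [11] identify the active set from a primal point, either under these assumptions or under linear independence and strict complementarity. Curtis, Robinson and Zebiane [2] extend this to noisy data. Lewis and Wright [8] identify sufficient index sets, which may be smaller than the active set.

Work of the second kind admits nonisolated solutions for special problems or special sequences. Column sufficient linear complementarity problems are treated in [6], mainly with interior-point methods in mind. Yamashita, Dan and Fukushima [16] treat monotone complementarity problems along proximal point iterates. Díaz, Izquierdo Lehmann, Lu and Yang [3] treat primal-dual methods for convex programs and leave the degenerate indices unclassified. We know of no published rule which is exact on a whole neighborhood of an arbitrary KKT point of an analytic program, nor of lower bounds like those in (v).

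Several ingredients are borrowed. The use of the Łojasiewicz inequality for identification comes from [5], and the use of linear programs from [11, 15]. Splitting numbers at large gaps is familiar from numerical rank decisions and from the layered method of Vavasis and Ye [14]. The two lemmas of Section 4 are quantitative forms of classical facts [1, 13].

The paper proceeds as follows. Section 2 presents the technique and Section 3 constructs ladders. Section 4 treats strongly active constraints and Section 5 contains the lower bounds. Section 6 closes with some comments.

We use the following notation. The Euclidean norm is $\|\cdot\|$, the open ball of radius $\epsilon$ around the origin is $B_\epsilon$, and $\operatorname{dist}[y,S]$ is the distance from $y$ to $S$, with value $\infty$ if $S=\emptyset$. We put $I:=\{1,\dots,m\}$ and $[v]_+:=\max\{0,v\}$, and $\mathbf 1$ is the vector of ones. For $J\subseteq I$, the matrix $\nabla g_J(x)$ has the columns $\nabla g_i(x)$, $i\in J$, and $\nabla g:=\nabla g_I$. We write $z=(x,\lambda)$, $\bar z=(\bar x,\bar\lambda)$, and so on.

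## 2. Identifying Active Constraints.

Let
$$\Phi(z):=\begin{pmatrix}\nabla f(x)-\nabla g(x)\lambda\\ \min\{g(x),\lambda\}\end{pmatrix},\qquad r(z):=\|\Phi(z)\|,\qquad \mathcal K:=\{z\mid r(z)=0\}.$$
Thus $\mathcal K$ is the closed set of *all* KKT points. A point $x$ is *stationary* if $\Lambda(x):=\{\lambda\mid (x,\lambda)\in\mathcal K\}$ is nonempty. Its active and strongly active constraints are
$$I_0(x):=\{i\in I\mid g_i(x)=0\},\qquad I_+(x):=\{i\in I\mid \lambda_i>0\text{ for some }\lambda\in\Lambda(x)\}.$$
From now on $\bar z$ is a fixed but arbitrary KKT point.

If a rule returned $I_0(\bar x)$ on a neighborhood of every $\bar z\in\mathcal K$, the active set would be locally constant on $\mathcal K$. In general it is not, so we ask for the active set of a KKT point $\hat z$ near $z$. A single continuous threshold does not achieve this.

EXAMPLE 1. Minimize $\frac12(x_1-x_2)^2$ subject to $x\ge0$. The KKT points are $(t,t,0,0)$, $t\ge0$, with active sets $\emptyset$ and $\{1,2\}$. Let $\rho\ge0$ be continuous and zero on $\mathcal K$, as are the functions constructed in [5]. Given $\eta>0$, choose $\delta\in(0,\eta)$ with $\rho(\eta,\eta+\delta,0,0)<\eta$. By the intermediate value theorem, $\rho(t,t+\delta,0,0)=t$ for some $t\in[0,\eta)$. At this point the test $g_i\le\rho$ returns $\{1\}$. Such points exist arbitrarily close to the origin.

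The remedy is to keep the threshold away from the values being tested. Let $\mathcal H$ be a family of $q$ locally Lipschitz functions of $z$ which contains $g_1,\dots,g_m$. The main choices are the $g_i$ alone, and the $g_i$ together with the coordinates $\lambda_i$. For $t\ge0$ put
$$\mathcal K(z,t):=\{w\in\mathcal K\mid h(w)=0\text{ for all }h\in\mathcal H\text{ with }|h(z)|\le t\}.$$

DEFINITION 2.1. Functions $0\le\rho_0\le\rho_1\le\cdots$, defined near $\bar z$, form an *identification ladder* for $\mathcal H$ at $\bar z$ if, for every $k$ and as $z\to\bar z$,

(a) $\rho_k(z)\to\rho_k(\bar z)=0$,

(b) $\operatorname{dist}[z,\mathcal K(z,\rho_k(z))]=o(\rho_{k+1}(z))$.

The $q+1$ intervals $(\rho_k(z),\rho_{k+1}(z)]$, $k=0,\dots,q$, are disjoint. Hence one of them contains none of the numbers $|h(z)|$, $h\in\mathcal H$. Let $\kappa=\kappa(z)$ be the index of the first such interval, and define
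$$A(z):=\{i\in I\mid g_i(x)\le\rho_\kappa(z)\}.\tag{2.1}$$

THEOREM 2.2. *Let $(\rho_k)$ be an identification ladder for $\mathcal H$ at $\bar z$. Then there is an $\epsilon>0$ such that every $z\in\{\bar z\}+B_\epsilon$ admits a KKT point $\hat z$ with*
$$A(z)=I_0(\hat x),\qquad \|\hat z-z\|\le\min\{\rho_{q+1}(z),\ \|z-\bar z\|\}.\tag{2.2}$$
*Moreover, for all $h\in\mathcal H$,*
$$\operatorname{sign}h(\hat z)=\begin{cases}0&\text{if }|h(z)|\le\rho_\kappa(z),\\ \operatorname{sign}h(z)&\text{otherwise.}\end{cases}\tag{2.3}$$
*If $z^j\to\bar z$ and $\|z^j-\bar z\|=o(\rho_1(z^j))$, then $A(z^j)=I_0(\bar x)$ for all large $j$.*

*Proof.* Let $c\ge1$ be a Lipschitz constant of all $h\in\mathcal H$ on $\{\bar z\}+B_1$. By (a), there is an $\epsilon\le1/2$ such that, on $\{\bar z\}+B_\epsilon$, we have $|h(z)|>\rho_q(z)$ whenever $h(\bar z)\ne0$. Hence the closed set $\mathcal K(z,\rho_\kappa(z))$ contains $\bar z$. Let $\hat z$ be a point of this set nearest to $z$. Then $\|\hat z-z\|\le\|\bar z-z\|$, so $\hat z\in\{\bar z\}+B_1$. Applying (b) for $k=0,\dots,q$ and reducing $\epsilon$, we also have
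$$c\|\hat z-z\|\le\rho_{\kappa+1}(z).\tag{2.4}$$

If $|h(z)|\le\rho_\kappa(z)$, then $h(\hat z)=0$ by construction. Otherwise the choice of $\kappa$ and (2.4) give
$$|h(z)|>\rho_{\kappa+1}(z)\ge|h(\hat z)-h(z)|,$$
so $h(\hat z)$ has the sign of $h(z)$. This proves (2.3). Since $g(\hat x)\ge0$, (2.2) follows.

For the last assertion, note that $\bar z$ itself satisfies (2.4) when $z=z^j$ and $j$ is large. The same argument then applies with $\hat z=\bar z$. □

If $\mathcal H$ contains the $\lambda_i$, then (2.3) also gives the support of $\hat\lambda$, and hence the indices with $g_i(\hat x)=\hat\lambda_i=0$.

Theorem 2.2 contains [5, Theorem 2.2]. Indeed, let $\bar x$ be an isolated stationary point, let $\mathcal H=\{g_1,\dots,g_m\}$, and let $\rho$ be an identification function in the sense of [5]. Then $\rho(z)\to\rho(\bar z)=0$ and $\operatorname{dist}[z,\{\bar x\}\times\Lambda(\bar x)]=o(\rho(z))$. Near $\bar z$ the set $\mathcal K(z,\rho(z))$ contains $\{\bar x\}\times\Lambda(\bar x)$, so $\rho_k:=\rho$ is a ladder. For this ladder $\kappa=0$, and (2.1) is the test of [5]. Finally, (2.2) forces $\hat x=\bar x$ when $\epsilon$ is small.

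The reference point can be removed from the statement.

THEOREM 2.3. *Let $\Omega$ be compact and let $(\rho_k)$ be an identification ladder for $\mathcal H$ at every point of $\mathcal K\cap\Omega$. Then there is a $\delta>0$ such that every $z\in\Omega$ with $r(z)<\delta$ admits a KKT point $\hat z$ satisfying $A(z)=I_0(\hat x)$, (2.3) and $\|\hat z-z\|\le\rho_{q+1}(z)$.*

*Proof.* The balls from Theorem 2.2 form an open set $U\supseteq\mathcal K\cap\Omega$. On the compact set $\Omega\setminus U$, the continuous function $r$ is positive and hence bounded below by some $\delta>0$. □

In this situation the technique applies along any sequence in $\Omega$ whose residuals tend to zero, whether or not it converges.

## 3. Defining Identification Ladders.

We now construct ladders from the residual alone. Let $\mathcal H_0$ consist of the members of $\mathcal H$ which vanish at $\bar z$. For $\mathcal J\subseteq\mathcal H_0$ define the *piece* $\mathcal K_{\mathcal J}$ and its residual by
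$$\mathcal K_{\mathcal J}:=\{w\in\mathcal K\mid h(w)=0\ \ \forall h\in\mathcal J\},\qquad r_{\mathcal J}(z):=\max\{r(z),\ |h(z)|\ (h\in\mathcal J)\}.$$
Suppose that $\rho_k\ge r$ and that $\rho_k$ satisfies Definition 2.1 (a). For $z$ near $\bar z$, the family $\mathcal J:=\{h\in\mathcal H\mid |h(z)|\le\rho_k(z)\}$ then lies in $\mathcal H_0$, and
$$\mathcal K(z,\rho_k(z))=\mathcal K_{\mathcal J},\qquad r_{\mathcal J}(z)\le\rho_k(z).\tag{3.1}$$
It therefore suffices to have error bounds for the finitely many pieces.

Below, $\ell$ is any function such that $\ell(t)\to\infty$ as $t\downarrow0$ and $\ell(t)\le\log\log(1/t)$ for small $t$. All ladders are set equal to zero where $r=0$. At such points $z\in\mathcal K(z,0)$, so there is nothing to check.

### 3.1. The Analytic Case.

We need the following theorem of Łojasiewicz, Luo and Pang [9, 10].

THEOREM 3.1. *Let $u$ and $v$ be analytic vector functions on an open set $X$, and suppose that $S:=\{y\in X\mid u(y)\le0,\ v(y)=0\}$ is nonempty. For every compact $\Omega\subset X$ there are $\tau,\gamma>0$ with*
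$$\operatorname{dist}[y,S]\le\tau\big(\|[u(y)]_+\|+\|v(y)\|\big)^\gamma\qquad\forall y\in\Omega .$$

THEOREM 3.2. *Let $f$, $g$ and the members of $\mathcal H$ be analytic near $\bar z$. Then*
$$\rho_k:=r^{\,1/\ell(r)^k},\qquad k=0,1,\dots,\tag{3.2}$$
*is an identification ladder for $\mathcal H$ at $\bar z$.*

*Proof.* For small $r$ the sequence is nondecreasing, and
$$\log(1/\rho_k)\ge\frac{\log(1/r)}{(\log\log(1/r))^k}\to\infty .$$
This gives (a). Near $\bar z$, the piece $\mathcal K_{\mathcal J}$ is described by the analytic system
$$\nabla f(x)=\nabla g(x)\lambda,\quad g(x)\ge0,\quad\lambda\ge0,\quad\lambda_ig_i(x)=0\ (i\in I),\quad h(z)=0\ (h\in\mathcal J),$$
which $\bar z$ solves. Its residual is $O(r_{\mathcal J}(z))$, because $[-a]_+\le|\min\{a,b\}|$ and $ab=\min\{a,b\}\max\{a,b\}$. By Theorem 3.1 there are $\tau,\gamma>0$ such that
$$\operatorname{dist}[z,\mathcal K_{\mathcal J}]\le\tau\, r_{\mathcal J}(z)^\gamma\qquad\text{for all }\mathcal J\subseteq\mathcal H_0\text{ and all }z\text{ near }\bar z.\tag{3.3}$$
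By (3.1), the distance in (b) is at most $\tau\rho_k^\gamma=\tau\rho_{k+1}^{\gamma\ell(r)}=o(\rho_{k+1})$. □

With this ladder, the last assertion of Theorem 2.2 covers every sequence $z^j\to\bar z$ with $\|z^j-\bar z\|=O(r(z^j)^\delta)$ for some $\delta>0$. Along such sequences the active set of the limit is identified.

REMARK 1. In the analytic case one can dispense with $\ell$. Let $0<r(z)<1/e$. Project the numbers $|h(z)|$ onto $[r(z),1/e]$ and sort them as $a_1\le\dots\le a_q$. Put $a_0:=r(z)$ and $a_{q+1}:=1/e$, and choose $j$ to maximize $L:=\log a_j/\log a_{j+1}$. The product of these $q+1$ ratios is $\log(1/r)$. Hence $L\to\infty$ and $a_j\le e^{-L}\to0$ as $z\to\bar z$. By (3.3),
$$\operatorname{dist}[z,\mathcal K(z,a_j)]\le\tau a_{j+1}^{\gamma L}=o(a_{j+1}).$$
No $|h(z)|$ lies in $(a_j,a_{j+1})$. The proof of Theorem 2.2 thus shows that, for $z$ near $\bar z$, the set $\{i\mid g_i(x)\le a_j\}$ is the active set of a KKT point within distance $\|z-\bar z\|$ of $z$.

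### 3.2. The Hölderian Case.

Smaller thresholds are possible if an exponent in (3.3) is known. For $\gamma=1$, condition (3.3) resembles the piecewise error bound of [7], although the pieces are different.

THEOREM 3.3. *Suppose that (3.3) holds with $\gamma\in(0,1]$ and some $\tau>0$. Then*
$$\rho_k:=\ell(r)^k\,r^{\gamma^k},\qquad k=0,1,\dots,\tag{3.4}$$
*is an identification ladder for $\mathcal H$ at $\bar z$. The hypothesis holds with $\gamma=1$ if $f$ is quadratic, not necessarily convex, and all members of $\mathcal H$ are affine.*

*Proof.* Monotonicity and (a) are clear for small $r$. Property (b) follows from (3.1) and $\tau\rho_k^\gamma\le\tau\rho_{k+1}/\ell(r)$.

By Robinson's theorem on polyhedral multifunctions [12], a piecewise affine map $\Psi$ having a zero satisfies $\operatorname{dist}[z,\Psi^{-1}(0)]\le\tau\|\Psi(z)\|$ for some $\tau$, whenever $\|\Psi(z)\|$ is small. In the quadratic case we apply this to $\Psi=(\Phi,(h)_{h\in\mathcal J})$. □

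### 3.3. The Definable Case.

Let $\mathbb R_{\rm an,exp}$ be the real field expanded by the exponential and the restricted analytic functions. Its definable functions include piecewise polynomials, real powers, logarithms and flat functions such as $\exp(-1/x^2)$, so (3.3) may fail. We use two facts from [4]. First, the structure is o-minimal, so a definable function of one variable is continuous, and constant or strictly monotone, on some interval $(0,t_0)$. Second, every such function is bounded at $+\infty$ by a finite iterate of $\exp$.

Let $\log^{(j)}$ be the $j$-fold logarithm. For $s\ge1$, let $\log^*s$ be the least $j\ge1$ with $\log^{(j)}s\le1$.

THEOREM 3.4. *Let $f$, $g$ and the members of $\mathcal H$ be definable in $\mathbb R_{\rm an,exp}$ near $\bar z$. Then $\rho_0:=r$, $\rho_{k+1}:=1/\log^*(1/\rho_k)$ is an identification ladder for $\mathcal H$ at $\bar z$.*

*Proof.* Monotonicity and (a) follow from $\log^*s\le s$ and $\log^*s\to\infty$. For a small closed ball $\Omega$ around $\bar z$, put
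$$\theta(t):=\sup\{\operatorname{dist}[z,\mathcal K_{\mathcal J}\cap\Omega]\mid\mathcal J\subseteq\mathcal H_0,\ z\in\Omega,\ r_{\mathcal J}(z)\le t\}.$$
This function is definable and nondecreasing. By compactness, $\theta(t)\to0$ as $t\downarrow0$. Unless it vanishes near $0$, it is continuous and strictly increasing there. In that case $s\mapsto1/\theta^{-1}(1/s)$ is definable and hence eventually bounded by an iterate of $\exp$. In either case, for some $j$ and all small $t$,
$$\theta(t)\le1/\log^{(j)}(1/t)=o\big(1/\log^*(1/t)\big).$$
Together with (3.1) this proves (b). □

## 4. Identifying Strongly Active Constraints from a Primal Point.

In this section $f$ and $g$ are analytic near a stationary point $\bar x$, and only $x$ is given. Two difficulties arise. Without a constraint qualification, multiplier estimates may be unbounded. Furthermore, $I_+(\hat x)$ depends on all multipliers of a point $\hat x$ which we do not know. We let the estimates grow in a controlled way, and we search for approximate primal and dual certificates for $I_+$.

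For $b\in(0,\infty]$ let
$$\varphi(b):=\min_{0\le\lambda\le b\mathbf 1}\ \max\Big\{\|\nabla f(x)-\nabla g(x)\lambda\|_\infty,\ \max_{i\in I}\lambda_i|g_i(x)|,\ \|[-g(x)]_+\|_\infty\Big\}.$$
This is the value of a linear program. If $\varphi(\infty)=0$, then $x$ is stationary, and $I_+(x)$ is found by maximizing each $\lambda_i$ over $\Lambda(x)$. We therefore consider nonstationary $x$.

Put $N:=n(m+1)+m$. For $A\subseteq I$ let $M_A(x):=(-\nabla f(x),\nabla g_A(x))$, with columns indexed by $\{0\}\cup A$.

PROCEDURE.

*Step 1.* Find the largest $b\in\{2,4,8,\dots\}$ with $\varphi(b)\le\exp(-b)$. Put
$$t_k:=\exp\big(-b/(\log b)^k\big),\qquad k=0,1,\dots$$

*Step 2.* For $k=1,5,9,\dots,4N+1$, put $A:=\{i\mid g_i(x)\le t_k\}$ and $M:=M_A(x)$. Stop as soon as no $g_i(x)$ lies in $(t_k,t_{k+1}]$ and the linear system
$$\begin{gathered}0\le\mu\le\mathbf 1,\qquad\|y\|_\infty\le1,\qquad\|M\mu\|_\infty\le t_k,\qquad M^Ty\ge-t_k\mathbf 1,\\ \mu_0\ge t_{k+1},\qquad\mu+M^Ty\ge t_{k+1}\mathbf 1\end{gathered}\tag{4.1}$$
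has a solution $(\mu,y)$. Return $A$ and $A_+:=\{i\in A\mid\mu_i>(M^Ty)_i\}$.

Only values $b\le\log(1/\varphi(\infty))$ can qualify in Step 1, so this step needs at most $1+\log_2\log(1/\varphi(\infty))$ linear programs. Step 2 needs at most $(n+1)(m+1)$.

Note that $t_k=t_{k+1}^{\log b}$. For fixed $k$ and fixed $\gamma,p>0$ we have, as $b\to\infty$,
$$t_k=o(1/b),\qquad t_k^\gamma=o(t_{k+1}^p).\tag{4.2}$$

The analysis requires a gap among all minors of $M_I(x)$, of which there may be exponentially many. The first lemma shows that $N+1$ trials nevertheless suffice. Its proof is the argument which bounds the rank of a valuation by a transcendence degree, see [1].

LEMMA 4.1. *Let $\mathcal Q$ be a finite set of real polynomials in $N$ variables. If $b$ is large enough, then for every $v\in\mathbb R^N$ there is a $k\in\{1,5,\dots,4N+1\}$ such that no $|Q(v)|$, $Q\in\mathcal Q$, lies in $(t_{k-1},t_{k+2}]$.*

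*Proof.* Any $N+1$ polynomials in $N$ variables are algebraically dependent. For each of the finitely many tuples $(Q_0,\dots,Q_N)$ from $\mathcal Q$, fix a nontrivial relation
$$\sum_\beta c_\beta Q_0^{\beta_0}\cdots Q_N^{\beta_N}=0.$$
Suppose the assertion fails at $v$. Then some tuple has $a_j:=|Q_j(v)|\in(t_{4j},t_{4j+3}]$ for all $j$. Hence $0<a_0<\dots<a_N<1$, and $a_j\le a_{j+1}^{\log b}$ for $j<N$.

Let $\alpha$ be the lexicographically smallest exponent with $c_\alpha\ne0$, and let $\log b\ge|\alpha|+1$. Let $\beta$ be another exponent of the relation and $j$ the first index with $\beta_j\ne\alpha_j$, so that $\beta_j>\alpha_j$. If $j=N$, then $a^\beta/a^\alpha\le a_N$. If $j<N$, then
$$a^\beta/a^\alpha\le a_j\,a_{j+1}^{-|\alpha|}\le a_{j+1}\le a_N.$$
The relation now gives $|c_\alpha|\le t_{4N+3}\sum_\beta|c_\beta|$, which is false for large $b$. □

The second lemma is Tucker's complementarity theorem [13] with explicit bounds.

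LEMMA 4.2. *Let $M$ have $d$ columns, and let all its nonzero minors have modulus in $[\delta,C]$, where $0<\delta\le1\le C$. Let $S$ be the set of indices $i$ for which some $\nu\ge0$ with $M\nu=0$ has $\nu_i>0$. Then there are $\mu$ and $y$ with $0\le\mu\le\mathbf 1$, $\|y\|_\infty\le1$, $M\mu=0$, $M^Ty\ge0$, and*
$$\mu_i\ge\frac{\delta}{dC}\quad(i\in S),\qquad(M^Ty)_i\ge\frac{\delta}{dC}\quad(i\notin S).$$

*Proof.* The case $M=0$ is trivial. Deleting dependent rows, and setting the corresponding components of $y$ to zero, we may assume that $M$ has full row rank $p\ge1$. The cones $\{\mu\ge0\mid M\mu=0\}$ and $\{y\mid M^Ty\ge0\}$ are then pointed, so they are generated by their extreme rays. We count the empty minor as $1$.

On the support of an extreme ray of the first cone, the columns of $M$ have a one-dimensional kernel. By Cramer's rule, the ray has a generator whose nonzero components are, up to sign, minors of $M$.

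An extreme ray of the second cone is orthogonal to $p-1$ independent columns. It is generated by their vector $y$ of cofactors, suitably signed. The nonzero components of $y$ and, by Laplace expansion, of $M^Ty$ are again minors up to sign.

For $i\in S$, some generator of the first kind has $\mu_i>0$, and hence $\mu_i\ge\delta$. For $i\notin S$, Farkas' lemma gives an element of the second cone with $(M^Ty)_i>0$, and hence a generator with $(M^Ty)_i\ge\delta$. Choose one generator for each $i$, add those of the same kind, and divide by $dC$. □

We can now prove the main result of this section.

THEOREM 4.3. *Let $f$ and $g$ be analytic near a stationary point $\bar x$. For every nonstationary $x$ close enough to $\bar x$, the procedure is well defined and stops. If it stops at index $k$, there is a KKT point $(\hat x,\hat\lambda)$ with*
$$A=I_0(\hat x),\qquad A_+=I_+(\hat x)=\{i\mid\hat\lambda_i>0\},\qquad\|\hat x-x\|+\|\hat\lambda_A-\mu_A/\mu_0\|\le t_{k+1}.$$
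*The bound tends to zero as $x\to\bar x$. In particular, if $\bar x$ is an isolated stationary point, then $A=I_0(\bar x)$ and $A_+=I_+(\bar x)$.*

*Proof.* All limits refer to $x\to\bar x$. Let $\bar\lambda\in\Lambda(\bar x)$. For every fixed $b'\ge\|\bar\lambda\|_\infty$ we have $\varphi(b')\to0$. Hence Step 1 is well defined, $b\to\infty$, and (4.2) applies. Step 1 also gives $g(x)\ge-t_0\mathbf 1$. We shall apply Theorem 3.1 to finitely many systems on fixed compact sets, so one exponent $\gamma>0$ serves for all of them.

We first show that the procedure stops. Let $\mathcal M$ consist of the $g_i$ and the minors of $M_I$. These are polynomials in the $N$ entries of $g$ and $M_I$. Choose $k$ by Lemma 4.1, and let $\mathcal J:=\{h\in\mathcal M\mid|h(x)|\le t_{k-1}\}$. The other members of $\mathcal M$ exceed $t_{k+2}$ in modulus at $x$. Consider the analytic system in $(\xi,\nu)$
$$g(\xi)\ge0,\quad\nu\ge0,\quad M_I(\xi)\nu=0,\quad\nu_ig_i(\xi)=0\ (i\in I),\quad h(\xi)=0\ (h\in\mathcal J).$$
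For $x$ near $\bar x$ the members of $\mathcal J$ vanish at $\bar x$, so $(\bar x,0)$ is a solution.

Let $\lambda$ attain $\varphi(b)$ and put $\nu:=(1,\lambda)/b\in[0,1]^{m+1}$. The residual at $(x,\nu)$ is $O(t_{k-1})$. Hence there is a solution $(\tilde x,\tilde\nu)$ at distance $O(t_{k-1}^\gamma)=o(t_k)$. By (4.2), $\tilde\nu_0\ge1/b-o(t_k)>0$, so $\tilde x$ is stationary. The members of $\mathcal M\setminus\mathcal J$ have modulus at least $t_{k+2}/2$ at $\tilde x$. In particular, $I_0(\tilde x)$ is the set $A$ formed at index $k$.

Apply Lemma 4.2 to $M_A(\tilde x)$, with $\delta=t_{k+2}/2$ and a constant $C$ independent of $x$. Since $\tilde x$ is stationary, $0\in S$. We obtain $(\mu,y)$ with $0\le\mu\le\mathbf 1$, $\|y\|_\infty\le1$ and
$$M_A(\tilde x)\mu=0,\quad M_A(\tilde x)^Ty\ge0,\quad\mu_0\ge c\,t_{k+2},\quad\mu+M_A(\tilde x)^Ty\ge c\,t_{k+2}\mathbf 1,$$
where $c>0$ is constant. Replacing $\tilde x$ by $x$ changes the left-hand sides by $o(t_k)$. Since $t_k\le t_{k+1}=o(t_{k+2})$, the pair solves (4.1). No $g_i(x)$ lies in $(t_k,t_{k+1}]$, so the procedure stops at this index or earlier.

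Now let $k$ be the index at which it does stop, and let $(\mu,y)$ be the solution found. Consider the analytic system in $(\xi,\nu,\eta)$
$$g(\xi)\ge0,\quad g_A(\xi)=0,\quad\nu\ge0,\quad M_A(\xi)\nu=0,\quad M_A(\xi)^T\eta\ge0 .$$
For $x$ near $\bar x$ we have $A\subseteq I_0(\bar x)$, so $(\bar x,0,0)$ is a solution. The residual at $(x,\mu,y)$ is $O(t_k)$. Hence there is a solution $(\hat x,\hat\mu,\hat y)$ at distance $O(t_k^\gamma)=o(t_{k+1}^3)$. Put $\hat s:=M_A(\hat x)^T\hat y$. The stopping test gives
$$g_i(\hat x)>0\ \ (i\notin A),\qquad\hat\mu_0\ge\tfrac12t_{k+1},\qquad\hat\mu+\hat s\ge\tfrac12t_{k+1}\mathbf 1 .$$
Thus $I_0(\hat x)=A$. The vector $\hat\lambda_A:=\hat\mu_A/\hat\mu_0$, extended by zeros, belongs to $\Lambda(\hat x)$. It differs from $\mu_A/\mu_0$ by $o(t_{k+1}^3)/t_{k+1}^2$, which proves the distance bound.

The vectors $\hat\mu$ and $\hat s$ are nonnegative, and $\hat\mu^T\hat s=\hat y^TM_A(\hat x)\hat\mu=0$. So for each $i$, one of $\hat\mu_i,\hat s_i$ is zero and the other is at least $t_{k+1}/2$. These numbers differ from $\mu_i$ and $(M^Ty)_i$ by $o(t_{k+1})$. It follows that
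$$A_+=\{i\in A\mid\hat\mu_i>0\}\subseteq I_+(\hat x).$$
Conversely, every $\lambda'\in\Lambda(\hat x)$ vanishes outside $A$ and satisfies $M_A(\hat x)(1,\lambda'_A)=0$. Hence $(1,\lambda'_A)^T\hat s=0$. Since $\hat s_i>0$ on $A\setminus A_+$, we get $\lambda_i'=0$ there. Therefore $A_+=I_+(\hat x)$.

Finally, $\hat x\to\bar x$. If $\bar x$ is isolated, then $\hat x=\bar x$ for $x$ near $\bar x$. □

Even at isolated points, and at the price of analyticity, Theorem 4.3 removes the uniqueness of the multiplier assumed in [5, Theorem 2.4]. It also removes the constraint qualification and the second order condition assumed in [15].

REMARK 2. Sections 2–4 never use that $\nabla f$ is a gradient. They hold for the KKT system of a variational inequality, with $\nabla f$ replaced by a continuous map $F$ which is analytic, affine or definable where $\nabla f$ had to be. Equality constraints may be written as pairs of inequalities, since no constraint qualification is assumed.

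## 5. Examples and Lower Bounds.

In this section three families of examples show that the results of Sections 2 and 3 are sharp. Fix $m\ge1$. A *rule* assigns a set $A(z)\subseteq I$ to every problem with $m$ constraints and every point $z$. It has *order* $s$ if it depends only on $z$ and on the values and derivatives up to order $s$ of $f$ and $g$ at $x$. It is *local* if it depends only on $z$ and on the germs of $f$ and $g$ at $x$. Its *error* is
$$E(z):=\operatorname{dist}\big[z,\{\hat z\in\mathcal K\mid I_0(\hat x)=A(z)\}\big].$$
With $\mathcal H=\{g_1,\dots,g_m\}$ and the ladders of Section 3, the rule (2.1) has order $1$ and satisfies $E\le\rho_{m+1}$ near $\bar z$.

Let $\omega:(0,\infty)\to(0,\infty)$ satisfy $\omega(t)\to0$ as $t\downarrow0$. Consider a class of pairs, each consisting of a problem and a KKT point $\bar z$. A rule *attains* $\omega$ on this class if, for each pair, $E(z)\le\omega(r(z))$ for all $z\notin\mathcal K$ in some neighborhood of $\bar z$. The neighborhood may depend on the pair.

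THEOREM 5.1. *Let $s\ge1$. Some rule of order $s$ attains $\omega$ at all KKT points of analytic problems if and only if, for every integer $p\ge1$, we have $\omega(t)\ge t^{1/p}$ for all small $t$.*

*Proof.* Suppose the condition holds. For small $t$, let $P(t)$ be the largest positive integer $p\le\log\log(1/t)$ with $t^{1/p}\le\omega(t)$. Then $P(t)\to\infty$. The ladder (3.2) with $\ell:=P^{1/(m+1)}$ gives $E\le r^{1/P(r)}\le\omega(r)$.

For the converse take $n=2$, $g_1(x):=x_1$, $g_i:=1$ for $i>1$, and the objectives
$$f_0(x):=\tfrac12x_2^2,\qquad f_p(x):=\tfrac12x_2^2+(x_2-x_1^p)^{s+1}.$$
The origin is a KKT point for both. At $z(t):=((t^{1/p},t),0)$, $t>0$, their derivatives agree up to order $s$, and $r(z(t))=t$. A rule of order $s$ thus returns the same set for both problems.

Every stationary point for $f_p$ has $x_1=0$. Indeed, if $x_1>0$, then $\partial_1f_p=0$ forces $x_2=x_1^p$, and then $\partial_2f_p=x_2\ne0$. A rule attaining $\omega$ must therefore have $1\in A(z(t))$ for small $t$. Consequently $\omega(t)\ge E(z(t))\ge t^{1/p}$. □

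The last estimate also holds for the fixed convex quadratic objective $f_0$, for every $p$. So a rule of fixed order whose error tends to zero on all analytic problems cannot even have a Hölderian error with an exponent depending on the problem.

Next we show that the loss of one factor $\gamma$ per constraint in (3.4) is unavoidable.

THEOREM 5.2. *Let $\gamma\in(0,1]$. Consider the class of pairs, in any dimension $n$, which satisfy (3.3) with this $\gamma$ and $\mathcal H=\{g_1,\dots,g_m\}$. Some rule of order $1$ attains $\omega$ on this class if and only if*
$$\omega(t)/t^{\gamma^{m+1}}\to\infty\qquad(t\downarrow0).$$
*For $\gamma=1$ the same holds for the subclass of quadratic programs.*

*Proof.* For sufficiency use (3.4) with
$$\ell(t)^{m+1}:=\min\{\omega(t)/t^{\gamma^{m+1}},\ \log\log(1/t)\}.$$

For necessity let $p:=1/\gamma$. Put $\pi(t):=|t|^p$ if $p>1$, and $\pi(t):=t$ if $p=1$. Fix $H\ge1$. We use the variables $u,x_0,\dots,x_{m+1}$, the constraints $x_i\ge0$ $(i\in I)$, and the $m+1$ objectives
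$$f_0:=u\big(\pi(x_1)/H+\pi(u)\big),\qquad f_j:=ux_0+\tfrac12\big(x_j-\pi(x_{j+1})\big)^2\quad(j\in I).$$
The origin is a KKT point for each. We claim that (3.3) holds there, and that
$$x_1=0\ \text{ on }\mathcal K\text{ for }f_0,\qquad x_j=\pi(x_{j+1})\ \text{ on }\mathcal K\text{ for }f_j,\ j\in I.\tag{5.1}$$

Let $p=1$. The problems are quadratic, so Theorem 3.3 gives (3.3). For $f_0$, the conditions $x_1/H+2u=0$, $u/H=\lambda_1\ge0$ and $x_1\ge0$ give $x_1=0$. For $f_j$, the number $x_j-x_{j+1}$ equals $\lambda_j\ge0$. It also equals $-\lambda_{j+1}\le0$ if $j<m$, and $0$ if $j=m$. This proves (5.1).

Let $p>1$. Take $J\subseteq I$, a point $z$ near the origin, and $\sigma:=\max\{r(z),|x_i|\ (i\in J)\}$. Note that $x_i,\lambda_i\ge-r$ for $i\in I$.

For $f_0$ we have $\partial_uf_0=|x_1|^p/H+(p+1)|u|^p\le r$. Hence $u$ and $x_1$ are $O(r^\gamma)$, and $\lambda=O(r)$. The KKT points are the feasible points with $u=x_1=0$ and $\lambda=0$. Set $u$, $x_1$, $\lambda$, $x_J$ and the negative $x_i$ $(i\in I)$ to zero. This reaches the piece belonging to $J$ by a move of length $O(\sigma^\gamma)$.

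For $f_j$ put $w:=x_j-|x_{j+1}|^p$. From $|w-\lambda_j|\le r$ and $w\le x_j$ we get
$$-2r\le w\le\min\{x_j,\lambda_j\}+r\le2r.$$
Hence $u$, $x_0$, $w$ and $\lambda$ are $O(r)$, and the KKT points are the feasible points at which they vanish. Set $u$, $x_0$, $\lambda$, $x_J$ and the negative $x_i$ $(i\in I)$ to zero. If $J$ contains $j$ or $j+1$, then $x_j$ and $x_{j+1}$ are $O(\sigma^\gamma)$, and we set both to zero. Otherwise we replace $x_j$ by $\pi(x_{j+1})$, a move of length $O(r)$. In both cases we reach the piece. The claim is proved.

For $t>0$ define $z(t)$ by
$$u=0,\quad\lambda=0,\quad x_{m+1}=t,\quad x_i=\pi(x_{i+1})\ (i\in I),\quad x_0=\pi(x_1)/H.$$
At this point all objectives vanish and have the same gradient, whose only nonzero component is $\partial_uf_j=x_0$. Thus $r=t^{p^{m+1}}/H$, and a rule of order $1$ returns the same set $A$ for all $m+1$ problems.

If the rule attains $\omega$ and $t$ is small, then $A$ is the active set of a KKT point for each problem. By (5.1), $1\in A$, and $j\in A$ implies $j+1\in A$ for $j<m$. Hence $m\in A$. For $f_m$, every KKT point with $x_m=0$ has $x_{m+1}=0$. Therefore
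$$\omega(r)\ge E(z(t))\ge t=(Hr)^{\gamma^{m+1}}.$$
This holds for all small $r>0$, and $H$ was arbitrary. □

At an isolated stationary point, a Lipschitzian error bound for $\mathcal K$ makes $\sqrt r$ an identification function [5]. Without isolation, such a bound is not sufficient for any local rule.

THEOREM 5.3. *Let $n=m=2$. Consider the $C^\infty$ problems whose constraint gradients are everywhere linearly independent and which satisfy $\operatorname{dist}[z,\mathcal K]\le\tau r(z)$ for some $\tau$ and all $z$. No local rule satisfies $E(z)\to0$ as $z\to\bar z$ at every KKT point $\bar z$ of every such problem.*

*Proof.* Let $\psi\ge0$ be a $C^\infty$ function with $\|\nabla\psi\|\le1/2$, and take
$$f(x):=\tfrac12x_2^2,\qquad g_1(x):=x_2+\psi(x),\qquad g_2(x):=x_1.$$
Since $a:=1+\partial_2\psi\in[1/2,3/2]$, the constraint gradients are independent. We have
$$|x_2-a\lambda_1|\le r,\qquad|\lambda_1\partial_1\psi+\lambda_2|\le r,\qquad\lambda_1\ge-r,\qquad x_1\ge-r.$$
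Moreover, $\lambda_1\le r$ or $x_2\le g_1(x)\le r$. It follows that $|\lambda_1|\le4r$, $|x_2|\le7r$ and $|\lambda_2|\le3r$. Hence $\mathcal K=\{(x_1,0,0,0)\mid x_1\ge0\}$, and the error bound holds.

Suppose a rule as in the statement exists, and first take $\psi=0$. All KKT points with $x_1>0$ have the active set $\{1\}$. So for each $j\ge1$ there is an $\eta_j\in(0,1/j)$ such that the rule returns $\{1\}$ at $z^j:=(1/j,\eta_j,0,0)$.

Let $Z$ consist of the origin and the closed discs with centers $(1/j,\eta_j)$ and radii $\eta_j/2$. This set is closed and meets the axis $x_2=0$ only at the origin. Now choose $\psi$ with zero set $Z$. Such a function is obtained by summing sufficiently small bump functions over a countable cover of the complement of $Z$.

The germs at the points $z^j$ are unchanged, so the rule still returns $\{1\}$ there. But the only active sets of KKT points are now $\emptyset$ and $\{1,2\}$. Hence $E(z^j)=\infty$, although $z^j\to0\in\mathcal K$. □

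## 6. Final Remarks.

The isolation assumption of [5] can be dropped for analytic and definable problems, and whenever the pieces of the KKT set satisfy a Hölderian error bound. A single threshold is then replaced by a gap, and the set obtained is the exact active set of a nearby KKT point. Theorem 5.3 shows that smoothness and an error bound for the KKT set alone are not enough.

Our results are asymptotic and assume exact data. The neighborhoods may be very small, especially in Theorems 3.4 and 4.3, and we have made no numerical tests. The following questions are left open here.

(a) How large are the neighborhoods for structured classes, such as quadratic programs?

(b) By how much can second derivatives improve the exponent in Theorem 5.2?

(c) Which assumptions on nonanalytic data suffice for Theorem 4.3?
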